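# Removing drift and distortion from undirected displacement-consensus-based formations by modulating the weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unequal scale factors and misalignments make an undirected displacement-based formation drift with a distorted shape. In this paper, we determine when the edge weights alone can remove these effects. The weights stay symmetric, but they follow a preset time schedule and may be negative. The agents neither estimate nor communicate, and one schedule must serve all sufficiently small mismatches. We consider connected graphs of at least three agents in two or more dimensions. We first show that the drift can be removed, while keeping convergence under perfect sensing, if and only if the desired framework has an equilibrium stress with non-zero sum. Otherwise, we find the exact first-order trade-off between drift and convergence rate for periodic schedules. We then assume that the desired relative positions of some agent span the space, and show that the distortion can be made uniformly arbitrarily small if and only if the framework is neighborhood affinely rigid. Under both conditions, the agents can be made to converge to a fixed configuration that is exactly similar to the target. The general construction does not bound the control effort needed for a given rate and accuracy.

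## I. Introduction

A team of robots can hold a geometric pattern by regulating the relative positions between neighbors. With perfect sensors, a connected graph is enough for this purpose, whereas distance-based controllers need rigidity [2]. However, undirected controllers are fragile when neighbors perceive their common link differently. Range mismatches make distance-based formations move persistently [3], and mismatched compasses do the same to displacement-based ones [4]. The stability of consensus under misalignments was studied in [5]. For tree graphs, García de Marina [1] computed the drift and the distortion caused by scale factors and misalignments, and asked how the graph and the weights should be designed to improve robustness.

The known remedies change the structure of the controller. Fixing one agent turns the drift into a static distortion [1], [7]. Estimators add internal states [4], [6]. The recent ones in [6] stop the formation without communication, at the shape perceived by the sensors that remain active in steady state. In general, this shape is still distorted when those sensors disagree.

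In this paper, we keep the memoryless undirected controller of [1] and only let its weights depend on time. Since [1] produces motion by modifying weights, it is natural to ask whether weights can also cancel a motion of unknown origin. Constant weights cannot, and neither can non-negative ones. Weights that change sign can, and rigidity theory decides when.

There are two main contributions. Firstly, we characterize the frameworks whose drift can be removed (Theorem 2), and we find the optimal first-order drift for all the others (Proposition 3). Secondly, when some agent's desired relative positions span the space, we characterize the frameworks whose distortion can be removed (Theorem 3), and those for which both effects can be removed (Theorem 4). The positive results follow from a synthesis theorem (Theorem 1), which prescribes the mean weights and the closed-loop dynamics at once, uniformly over the unknown sensors.

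We want to credit the ideas that we borrow. Stabilization by oscillating parameters is vibrational control [8], which has been applied to network weights in [9]. Approximating Lie brackets by fast inputs is classical [10]. Combining brackets with polynomial approximation to handle unknown parameters is the method of ensemble control [11], and Chen [12] applied it to formations with controlled directed weights. In our problem, the two ends of an edge share one weight, the unknowns are non-commuting matrices, and the mean weights are constrained. Stresses serve as constant weights in affine formation control [13], where they leave the affine image of the target free. Neighborhood affine rigidity is taken from [14].

## II. Preliminaries

### A. Notation and graph theory

We consider $n\ge3$ agents in $\mathbb R^m$, $m\ge2$, and a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with neighbor sets $\mathcal N_i$. Each edge $k=(i,j)$ is listed once, and its incidence vector is $b_k=e_i-e_j$. Weights $\omega_k=\omega_{ij}=\omega_{ji}$ define the Laplacian $L=\sum_k\omega_kb_kb_k^T$. We write $\overline A=A\otimes I_m$, and $\|\cdot\|$ is the Euclidean or spectral norm. The block matrix $E_{kl}Z$ has $Z$ in position $(k,l)$ and zeros elsewhere. The *block trace* is the sum of the diagonal blocks.

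A matrix $U$ is *accretive* if $U+U^T\succ0$. Inverses, principal submatrices and Schur complements of accretive matrices are accretive.

### B. Two conditions on the framework

Let $p^*\in\mathbb R^{mn}$ be the reference shape and $z_{ij}^*=p_i^*-p_j^*$. For $\sigma\in\mathbb R^{|\mathcal E|}$, define

$$F_i(\sigma):=\sum_{j\in\mathcal N_i}\sigma_{ij}z^*_{ij}.$$

Note that $\sum_iF_i(\sigma)=0$. The vector $\sigma$ is an *equilibrium stress* if all $F_i(\sigma)$ vanish. Our first condition is the following.

**(S)** There is an equilibrium stress with $\sum_k\sigma_k\ne0$.

By linear duality, (S) fails if and only if there are $u_i\in\mathbb R^m$ with

$$(u_i-u_j)^Tz^*_{ij}=1\quad\text{for all }(i,j)\in\mathcal E.\tag{1}$$

In that case, $\sum_k\sigma_k=\sum_iu_i^TF_i(\sigma)$ for every $\sigma$.

Our second condition is *neighborhood affine rigidity* [14].

**(A)** Whenever $\psi\in\mathbb R^n$ and $u_1,\dots,u_n\in\mathbb R^m$ satisfy

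$$\psi_i-\psi_j=u_i^Tz^*_{ij}\quad\text{for all }i\in\mathcal V,\ j\in\mathcal N_i,\tag{2}$$

there are $u\in\mathbb R^m$ and $\psi_0\in\mathbb R$ with $\psi_i=u^Tp_i^*+\psi_0$ for all $i$.

A configuration is *generic* if its coordinates are algebraically independent over $\mathbb Q$. Generic frameworks on $(m+1)$-vertex-connected graphs satisfy (A) [14, Theorem 4]. We call $r$ a *reference agent* if the vectors $z^*_{rj}$, $j\in\mathcal N_r$, span $\mathbb R^m$.

### C. Polynomial approximation

Let $U$ be a real linear operator on a finite-dimensional space, depending continuously on a parameter in a compact set. Runge's theorem and the holomorphic functional calculus give two standard facts, with limits that are uniform in the parameter.

**(R1)** If the eigenvalues of $U$ avoid $(-\infty,0]$, then $U^{-1}$ and the principal square root of $U$ are limits of real polynomials in $U$.

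**(R2)** Suppose the eigenvalues lie in finitely many fixed disjoint closed discs centered on the real axis. Then the spectral projector of any group of these discs is a limit of real polynomials in $U$. If a disc outside the group contains $0$, the polynomials can be taken without constant term.

## III. Formation control with imperfect sensing and time-varying weights

### A. Agents' dynamics

As in [1], agent $i$ measures relative positions through an unknown constant matrix $X_i=a_iR_i$, with $a_i>0$ and $R_i\in SO(m)$. The closed loop is

$$\dot p_i=-\sum_{j\in\mathcal N_i}\omega_{ij}(t)\big(X_i(p_i-p_j)-z^*_{ij}\big).\tag{3}$$

A *schedule* is a locally integrable function $\omega:[0,\infty)\to\mathbb R^{|\mathcal E|}$. It may depend on $\mathcal G$, on $p^*$ and on an uncertainty set, but not on $X=(X_1,\dots,X_n)$ or $p$. Let $\mathcal K_\delta$, $0<\delta<1$, be the set of $X$ with $\|X_i-I\|\le\delta$ for all $i$.

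**Definition 1.** A compact set $\mathcal K$ of tuples $X$ is *admissible* if

(a) $\mathcal K\subseteq\mathcal K_\delta$ for some $\delta<1/3$, or

(b) $m=2$ and all the misalignment angles lie in $(-\pi/2,\pi/2)$.

In both cases every $X_i$ is accretive.

Fix a spanning tree with edges $1,\dots,N$, where $N=n-1$, and incidence matrix $B$. Put $z=\overline B^Tp$, $z^*=\overline B^Tp^*$ and $D_X=\operatorname{diag}(X_i)$. For every edge of $\mathcal G$, write $b_k=B\ell_k$. Then (3) gives

$$\dot z=\sum_k\omega_k(t)f_k(z),\qquad f_k(z)=-A_kz+\overline B^T\overline b_k\overline b_k^Tp^*,\qquad A_k=\overline B^TD_X\overline b_k\overline\ell_k^T.\tag{4}$$

The block trace of $A_k$ is $X_i+X_j$ for $k=(i,j)$. For a tree edge we have $A_k=GE_{kk}$, where $G:=\overline B^TD_X\overline B$ is accretive. Its blocks are $G_{kk}=X_i+X_j$, $G_{kl}=\pm X_j$ if the edges $k\ne l$ share agent $j$, and zero otherwise.

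We denote by $\Psi(t)$ the transition matrix of the linear part of (4). A schedule has *rate* $\rho$ if $\|\Psi(t)\|\le Ce^{-\rho t}$ for some $C$.

### B. What the integrals of the weights determine

Define

$$c:=\Big(\sum_iX_i^{-1}\Big)^{-1}\sum_iX_i^{-1}p_i,\qquad v(\sigma,X):=\Big(\sum_iX_i^{-1}\Big)^{-1}\sum_iX_i^{-1}F_i(\sigma),$$

$$\Theta(\sigma,X):=\frac1N\sum_{(i,j)\in\mathcal E}\sigma_{ij}(X_i+X_j).$$

Each $p_i-c$ is a linear function of $z$, so $z$ and $c$ determine $p$.

**Lemma 1.** *Let the $X_i$ be accretive and $s(t)=\int_0^t\omega$. Then*

$$c(t)-c(0)=v(s(t),X),\qquad\det\Psi(t)=\exp\big(-N\operatorname{tr}\Theta(s(t),X)\big).$$

*Proof.* Multiply (3) by $X_i^{-1}$ and add over $i$. The terms containing $p$ cancel because the weights are symmetric, so $\dot c=v(\omega,X)$. The second identity is Liouville's formula for (4). ∎

Thus a periodic schedule whose mean is an equilibrium stress has no net drift, whatever the sensors are. However, the mean Laplacian then has the coordinates of $p^*$ in its kernel, so it cannot stabilize the shape. The stabilization must come from the oscillations.

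## IV. Shape control by weight modulation

Throughout this section, $\mathcal K$ is admissible. All matrices and vectors are continuous functions of $X\in\mathcal K$, and closures refer to uniform convergence on $\mathcal K$.

### A. Vector fields that a schedule can imitate

We identify the field $z\mapsto Mz+d$ with the matrix $\left[\begin{smallmatrix}M&d\\0&0\end{smallmatrix}\right]$. Let $\Phi(t)$ be the transition matrix of (4) in this representation, and put $f_\sigma=\sum_k\sigma_kf_k$. Let $\mathfrak g$ be the closed real span of the iterated commutators, of length at least two, of the $f_k$. The next lemma is the usual bracket approximation [10], [11], with the mean weights tracked exactly.

**Lemma 2.** *Let $f\in f_\sigma+\mathfrak g$ and $T,\eta>0$. There is a piecewise constant $\omega$ on $[0,T]$ with $s(T)=T\sigma$ and*

$$\|\Phi(t)-e^{tf}\|+\|s(t)-t\sigma\|\le\eta\quad\text{on }[0,T]\times\mathcal K.$$

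*Proof.* Call a pair $(f,\sigma)$ realizable if the conclusion holds for $(\tau f,\tau\sigma)$, for all real $\tau$ and all $T,\eta>0$. Since (4) is linear in $\omega$, we may rescale time and take $T=1$. The pairs $(f_k,e_k)$ are realizable. Realizability is preserved by real multiples, and by limits in $f$ with $\sigma$ fixed.

Let $(f,\sigma)$ and $(f',\sigma')$ be realizable, and consider

$$\big(e^{\tau f/j}e^{\tau f'/j}\big)^j,\qquad\big(e^{hf}e^{\pm hf'}e^{-hf}e^{\mp hf'}\big)^j,\qquad h=\sqrt{|\tau|/j},$$

where $\pm$ is the sign of $\tau$. Traverse the factors in equal times. By Taylor expansion, the two paths stay within $O(j^{-1/2})$ of $e^{t\tau(f+f')}$ and $e^{t\tau[f,f']}$ respectively, uniformly on $\mathcal K$. The accumulated weights stay within $O(j^{-1/2})$ of $t\tau(\sigma+\sigma')$ and $0$, with equality at $t=1$.

Fix a large $j$ and replace each factor by a sufficiently accurate realization. This shows that $(f+f',\sigma+\sigma')$ and $([f,f'],0)$ are realizable, and the lemma follows. ∎

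### B. The linear parts

Let $\mathcal A$ be the closed real unital algebra generated by the functions $X_1,\dots,X_n$. By (R1), accretive matrices over $\mathcal A$ are invertible over $\mathcal A$. Let $\mathfrak l\subseteq M_N(\mathcal A)$ be the closed real span of the iterated commutators, of length at least two, of the tree matrices $A_1,\dots,A_N$.

**Proposition 1.** *The Lie algebra $\mathfrak l$ contains every commutator of $M_N(\mathcal A)$ and every element of $M_N(\mathcal A)$ with zero block trace.*

*Proof.* It suffices to show that $E_{kl}\mathcal A\subseteq\mathfrak l$ for $k\ne l$. Indeed, $[E_{kl}Z,E_{lk}Z']=E_{kk}ZZ'-E_{ll}Z'Z$ then yields every matrix whose block trace is a sum of commutators.

*Step 1: separating blocks.* The idempotent $\Pi_k:=G\,(E_{kk}G_{kk}^{-1})$ satisfies $A_k=\Pi_kA_k\Pi_k$. On its range, $A_k$ is similar to $G_{kk}$. Write $\Pi_k^\perp=I-\Pi_k$. The operator $[A_k,\cdot]$ preserves the four corners defined by $\Pi_k$. Its eigenvalues are:

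- those of $G_{kk}$ on $\Pi_kM\Pi_k^\perp$;
- their negatives on $\Pi_k^\perp M\Pi_k$;
- their differences on $\Pi_kM\Pi_k$, and zero on $\Pi_k^\perp M\Pi_k^\perp$.

In case (a), these three groups lie in the discs with centers $2,-2,0$ and radii $2\delta,2\delta,4\delta$. The discs are disjoint because $\delta<1/3$.

In case (b), we identify blocks with complex numbers. Then $[A_k,\cdot]$ vanishes on both diagonal corners, and the first two groups lie in compact subsets of opposite open half-planes.

In either case, (R2) gives

$$\Pi_kM\Pi_k^\perp,\quad\Pi_k^\perp M\Pi_k,\quad[\Pi_k,M]\ \in\ \mathfrak l\qquad\text{for }M\in\mathfrak l\cup\{A_1,\dots,A_N\}.\tag{5}$$

*Step 2: three agents.* Let $N=2$. Reversing an edge only conjugates by a sign matrix, so we may take the edges $(1,2)$ and $(3,2)$. Put

$$Y=X_2,\quad P=X_1+X_2,\quad Q=X_2+X_3,\quad\alpha=YP^{-1},\quad\beta=YQ^{-1},\quad\Delta=\beta\alpha.$$

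Then

$$A_1=\begin{bmatrix}P&0\\Y&0\end{bmatrix},\quad A_2=\begin{bmatrix}0&Y\\0&Q\end{bmatrix},\quad\Pi_1=\begin{bmatrix}I&0\\\alpha&0\end{bmatrix},\quad\Pi_2=\begin{bmatrix}0&\beta\\0&I\end{bmatrix}.$$

Define $\mathcal U=\{U:E_{21}U\in\mathfrak l\}$ and the closed unital algebra $\mathcal R=\{Z\in\mathcal A:\mathcal UZ\subseteq\mathcal U\}$. Direct multiplication gives

$$[E_{21}U,A_1]=E_{21}UP,$$

$$\Pi_1^\perp[\Pi_2,E_{21}U]\Pi_1=E_{21}\big(U-J(U)\big),\qquad J(U):=\alpha\beta U+U\Delta,$$

$$\Pi_1^\perp[\Pi_2,A_1]\Pi_1=E_{21}U_0P,\qquad U_0:=\alpha(I-\Delta).$$

By (5), we have $P^{\pm1}\in\mathcal R$, $J(\mathcal U)\subseteq\mathcal U$ and $U_0\in\mathcal U$. The element $U_0$ is invertible in $\mathcal A$, because $(I-\Delta)P=P-YQ^{-1}Y$ is a Schur complement of $G$.

We claim that $YQY^{-1}\in\mathcal R$.

In case (b), $Q$ is a scalar and $A_2=Q\Pi_2$. Hence $Q[A_1,A_2]=[A_2,[\Pi_2,[A_1,A_2]]]\in\mathfrak l$. The algebra $\mathfrak l$ is the closed span of $[A_1,A_2]$ and its repeated commutators with $A_1$ and $A_2$. Therefore $Q\mathfrak l\subseteq\mathfrak l$, which proves the claim.

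In case (a), we use

$$\Pi_2^\perp(E_{21}U)\Pi_2=-E_{12}\beta U\beta,\qquad[E_{12}V,A_2]=E_{12}VQ,\qquad\Pi_1^\perp(E_{12}V)\Pi_1=-E_{21}\alpha V\alpha.$$

For $U\in\mathcal U$, these identities show that $\mathcal U$ contains both

$$W(U):=\alpha\beta U\beta\alpha\qquad\text{and}\qquad\alpha\beta U\beta Q\alpha=W(UYQY^{-1}).$$

It remains to invert $W$. We have $\|2\alpha-I\|=\|(X_2-X_1)P^{-1}\|\le\delta/(1-\delta)<1/2$, and likewise for $\beta$. Thus the numerical ranges of $\alpha$ and $\beta$ lie in the sector $|\arg|<\pi/6$.

If $\alpha\beta w=\lambda w$ with $w\neq0$, put $y=\alpha^{-1}w$. Then $w^H\beta w=\lambda\,\overline{y^H\alpha y}$, so $|\arg\lambda|<\pi/3$. The eigenvalues of $W$ are products of two such numbers, and they avoid $(-\infty,0]$. By (R1), $W^{-1}$ preserves $\mathcal U$, which proves the claim.

For $Z\in\mathcal R$ we have $J(UZ)-J(U)Z=U[Z,\Delta]$, so $[Z,\Delta]\in\mathcal R$. Consequently, the closed span $\mathcal B$ of the elements $\Delta^jZ$, with $j\ge0$ and $Z\in\mathcal R$, is an algebra. Since $J(U_0\Delta^j)=2U_0\Delta^{j+1}$, we have $U_0\mathcal B\subseteq\mathcal U$.

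Now $\mathcal B$ contains $(YQY^{-1})\Delta P=Y^2$. By (R1), it contains $Y$ and $Y^{-1}$, and hence $Q$. Since it also contains $P$, we get $\mathcal B=\mathcal A$, and so $\mathcal U=\mathcal A$. By symmetry, $E_{12}\mathcal A\subseteq\mathfrak l$ as well.

*Step 3: adding a leaf.* Let $N\ge3$. Number the tree so that edge $N$ joins the leaf $n$ to an agent $j$, and let $b<N$ be another edge at $j$. Let $\mathcal A_0$ be the algebra generated by $X_1,\dots,X_{n-1}$, and write

$$G=\begin{bmatrix}G_0&g\\h&G_{NN}\end{bmatrix},\qquad\gamma=hG_0^{-1},\qquad S=G_{NN}-\gamma g,\qquad\Gamma=\begin{bmatrix}I&0\\\gamma&I\end{bmatrix}.$$

The entries of $G_0,g,h,\gamma$ belong to $\mathcal A_0$. The element $S$ is invertible in $\mathcal A$, and $S-X_n\in\mathcal A_0$.

We conjugate everything by $M\mapsto\Gamma^{-1}M\Gamma$. This is harmless, because conjugation preserves the closed span of the commutators, which contains the elements of zero block trace. In the new basis,

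$$A_k=\operatorname{diag}(G_0E_{kk},0)\ \ (k<N),\qquad A_N=\begin{bmatrix}g\gamma&g\\S\gamma&S\end{bmatrix},\qquad\Pi_b=\operatorname{diag}(\pi,0),$$

where $\pi=G_0(E_{bb}G_{bb}^{-1})$. By induction, $\mathfrak l$ contains $\operatorname{diag}(M,0)$ for every commutator $M$ of $M_{N-1}(\mathcal A_0)$.

The upper left corners of $\Pi_bA_N\Pi_b^\perp$ and $\Pi_b^\perp A_N\Pi_b$ are commutators with $\pi$. Subtracting them and using (5), we find

$$\begin{bmatrix}0&\pi g\\0&0\end{bmatrix},\ \begin{bmatrix}0&0\\S\gamma\pi&0\end{bmatrix}\in\mathfrak l.$$

The $b$-th entries of $\pi g$ and $\gamma\pi$ are $\pm X_j$ and $\pm X_jG_{bb}^{-1}$, both invertible in $\mathcal A_0$. Commutators with $\operatorname{diag}(M,0)$ multiply the column on the left, and the row on the right, by $\pm M$. Since $N-1\ge2$, the off-diagonal matrices generate $M_{N-1}(\mathcal A_0)$ as an algebra. Therefore

$$E_{kN}\mathcal A_0\subseteq\mathfrak l,\qquad E_{Nk}S\mathcal A_0\subseteq\mathfrak l\qquad(k<N).$$

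For distinct $k,l<N$, we obtain $[E_{kN},E_{Nl}S]=E_{kl}S\in\mathfrak l$. Thus the closed space $\{Z:E_{kN}Z\in\mathfrak l\text{ for all }k<N\}$ contains $I$, and it is invariant under left multiplication by $S$ and by $\mathcal A_0$. It must equal $\mathcal A$. Finally,

$$[E_{kN}Z,E_{Nl}S]=E_{kl}ZS,\qquad[E_{Nk}S,E_{kl}Z]=E_{Nl}SZ$$

give all the remaining off-diagonal matrices. ∎

### C. The equilibrium

**Proposition 2.** *There is a continuous $\hat z:\mathcal K\to\mathbb R^{mN}$ such that, for every $\sigma$, the field*

$$z\mapsto-\big(I_N\otimes\Theta(\sigma,X)\big)\big(z-\hat z(X)\big)\tag{6}$$

*belongs to $f_\sigma+\mathfrak g$. If (A) holds and $r$ is a reference agent, we can take $\hat z=(I_N\otimes X_r^{-1})z^*$.*

*Proof.* By Proposition 1, there is $f^\circ\in\mathfrak g$ whose linear part $M^\circ$ is within $1/10$ of $\operatorname{diag}(1,\dots,1,1-N)\otimes I_m$. This field has a unique zero $q(X)$.

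With the origin placed at $q$, the operator $[f^\circ,\cdot]$ maps $(M,d)$ to $([M^\circ,M],M^\circ d)$. Its eigenvalues on the linear parts are within $1/5$ of $\{0,\pm N\}$. On the constant parts, they are within $1/10$ of $\{1,1-N\}$. By (R2), the constant field $f(q)$ belongs to $\mathfrak g$ whenever $f\in\mathfrak g$ or $f=f_k$.

Subtracting constant parts and taking limits, we see that $z\mapsto M(z-q)$ belongs to $\mathfrak g$ for every $M\in\mathfrak l$. The matrix $\sum_k\sigma_kA_k-I_N\otimes\Theta$ has zero block trace. This proves the first assertion with $\hat z=q$.

For the second assertion, consider the constant fields in $\mathfrak g$. They form a closed space that is invariant under the off-diagonal matrices, hence under all of $M_N(\mathcal A)$. This space is therefore $\mathcal M^N$, for a closed subspace $\mathcal M\subseteq C(\mathcal K,\mathbb R^m)$ with $\mathcal A\mathcal M\subseteq\mathcal M$.

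Choose continuous positions $q_1,\dots,q_n$ whose relative positions along the tree are $q$. When only the edge $k=(i,j)$ is active, any third agent is at rest. The velocity of $i$ relative to that agent is an integer combination of the components of $f_k(q)$. Thus $z^*_{ij}-X_i(q_i-q_j)\in\mathcal M$, and

$$X_i^{-1}z^*_{ij}-(q_i-q_j)\in\mathcal M\qquad\text{for all }i\in\mathcal V,\ j\in\mathcal N_i.$$

Let $\phi$ be a continuous linear functional on $C(\mathcal K,\mathbb R^m)$ that vanishes on $\mathcal M$. Define $\psi_i=\phi(q_i)$ and $u_i^Tw=\phi(X_i^{-1}w)$ for $w\in\mathbb R^m$. These satisfy (2).

By (A), we have $\psi_i=u^Tp_i^*+\psi_0$, and $u=u_r$ because $r$ is a reference agent. Hence $\phi(q_i-q_j-X_r^{-1}z^*_{ij})=0$. By the Hahn–Banach theorem, $q-(I_N\otimes X_r^{-1})z^*\in\mathcal M^N$. Replacing $q$ by $(I_N\otimes X_r^{-1})z^*$ in (6) therefore changes the field by an element of $\mathfrak g$. ∎

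### D. Prescribing the mean and the dynamics together

**Theorem 1.** *Let $\mathcal K$ be admissible and let $\hat z$ be as in Proposition 2. Suppose that all the eigenvalues of $\Theta(\sigma,X)$, $X\in\mathcal K$, have real part greater than $\rho>0$. Then there is $C$ with the following property. For every $\varepsilon>0$, some periodic piecewise constant schedule with mean $\sigma$ satisfies*

$$\|\Psi(t)\|\le Ce^{-\rho t},\qquad\|c(t)-c(0)-t\,v(\sigma,X)\|\le\varepsilon,$$

$$\|z(t)-\hat z(X)\|\le Ce^{-\rho t}\|z(0)-\hat z(X)\|+\varepsilon\tag{7}$$

*for all $X\in\mathcal K$, all $p(0)$ and all $t\ge0$.*

*Proof.* By compactness, there is $T>0$ with $\|e^{-T\Theta}\|\le\frac12e^{-\rho T}$ on $\mathcal K$. Apply Lemma 2 to the field (6). On $[0,T]$, we get

$$z(t)-\hat z=\Psi(t)(z(0)-\hat z)+O(\eta),\qquad\|\Psi(t)-I_N\otimes e^{-t\Theta}\|\le\eta,$$

with a constant that is uniform on $\mathcal K$. For small $\eta$, we have $\|\Psi(T)\|\le e^{-\rho T}$.

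Repeat the schedule with period $T$. This gives the bound on $\Psi$, and summing a geometric series gives (7). Since $s(T)=T\sigma$ exactly, $\|s(t)-t\sigma\|\le\eta$ holds for all $t$. Lemma 1 then gives the bound on $c$. ∎

## V. Robustness against imperfect sensing

### A. When can the drift be removed?

**Theorem 2.** *The following statements are equivalent.*

1. *There are $\delta>0$ and a schedule such that $z(t)\to z^*$ from every $p(0)$ under perfect sensing, and all solutions are bounded for every $X\in\mathcal K_\delta$.*
2. *The framework satisfies (S).*
3. *There is $\delta>0$ such that, for every $\rho>0$, some periodic schedule has rate $\rho$ and makes every solution $p(t)$ converge to a periodic orbit, for every $X\in\mathcal K_\delta$.*

*If $\mathcal G$ contains a complete subgraph on $m+2$ nodes, then 3 holds with any admissible set in place of $\mathcal K_\delta$.*

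*Proof.* 1⇒2. Convergence under perfect sensing implies $\det\Psi(t)\to0$. By Lemma 1, $\sum_ks_k(t)\to\infty$. If (S) fails, then (1) shows that $F_i(s(t))$ is unbounded for some $i$. Give this agent any scale factor $a\ne1$, and let all the others be perfect. Then

$$c(t)-c(0)=\frac{a^{-1}-1}{n-1+a^{-1}}\,F_i(s(t))\tag{8}$$

is unbounded, which contradicts 1.

2⇒3. Normalize the stress so that $2\sum_k\sigma_k=N$, and put $\Omega_i=\sum_{j\in\mathcal N_i}\sigma_{ij}$. Then $\Theta=\frac1N\sum_i\Omega_iX_i$ and $\sum_i\Omega_i=N$. Hence $\Theta$ is accretive on $\mathcal K_\delta$ whenever

$$\delta<\min\Big\{\tfrac13,\ N\Big/\sum_i|\Omega_i|\Big\}.$$

Apply Theorem 1 to a sufficiently large multiple of $\sigma$. Since (4) is then periodic and exponentially stable, $z$ converges to a periodic solution. Since $v(\sigma,X)=0$, the point $c$ is periodic.

3⇒1. Under perfect sensing, $z^*$ is an equilibrium of (4).

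For the last assertion, take a non-zero affine dependence $\lambda$ among the $m+2$ points, so that $\sum\lambda_i=0$ and $\sum\lambda_ip_i^*=0$. Then $\sigma_{ij}=-\lambda_i\lambda_j$ is an equilibrium stress with $\Omega_i=\lambda_i^2$. The matrix $\Theta$ is thus accretive on every admissible set. ∎

**Remark 1.** Suppose that all the desired edge vectors are non-zero. Then statement 1 needs weights that vary in time and take negative values. If $\omega\ge0$, then $\sum_ip_i^{*T}F_i(s)=\sum_{(i,j)}s_{ij}\|z_{ij}^*\|^2\to\infty$. If $\omega$ is constant, convergence forces $\ker L=\operatorname{span}\{\mathbf 1_n\}$, so $\overline Lp^*\ne0$. In both cases, (8) is unbounded for some agent.

**Remark 2.** The angle in Definition 1(b) cannot be improved. If every $R_i$ is a quarter turn, Lemma 1 gives $\det\Psi\equiv1$ for every schedule.

In the plane, (S) is generically a counting condition.

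**Corollary 1.** *Let $m=2$ and let $p^*$ be generic. The statements of Theorem 2 hold if and only if some subgraph with $n'\ge2$ nodes has more than $2n'-3$ edges.*

*Proof.* By Laman's theorem [15], a non-zero equilibrium stress exists exactly when such a subgraph exists. It remains to show that (1) is then unsolvable.

A minimal such subgraph has $2n'-2$ edges and minimum degree at least three. It therefore has a node $0$ of degree exactly three, with neighbors $1,2,3$. Deleting this node leaves $2(n'-1)-3$ independent edges, that is, an infinitesimally rigid framework.

Suppose that (1) has a solution. Its equations on the rigid part determine the three numbers $\mu_{jl}=(u_j-u_l)^T(p_j^*-p_l^*)$, $1\le j<l\le3$. These are rational functions of the positions other than $p_0^*$.

Let $\lambda_1,\lambda_2,\lambda_3$ be the barycentric coordinates of $p_0^*$ with respect to its neighbors. The three equations at node $0$ give

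$$1=\sum_j\lambda_j(u_j-u_0)^T(p_j^*-p_0^*)=\sum_{j<l}\lambda_j\lambda_l\mu_{jl}.$$

By genericity, this is a polynomial identity in $p_0^*$. It fails at $p_0^*=p_1^*$. ∎

**Remark 3.** In general, a non-zero stress is not enough. The equilibrium stresses of a generic $K_{5,5}$ in $\mathbb R^3$ are the products $\lambda_i\lambda'_j$ of affine dependences of its two parts [16]. Their sum is zero, so the drift of this framework cannot be removed.

### B. How small can the drift be otherwise?

A stabilizing periodic schedule with mean $\sigma$ drifts with mean velocity $v(\sigma,X)$. For $X\in\mathcal K_\delta$, we have $v=\frac1n\sum_i(I-X_i)F_i(\sigma)+O(\delta^2)$. To first order, a scale error combined with a plane rotation can give $(I-X_i)F_i$ any direction and the length $\delta\|F_i\|$. Therefore

$$\max_{X\in\mathcal K_\delta}\|v(\sigma,X)\|=\delta\,\chi+O(\delta^2),\qquad\chi:=\frac1n\sum_i\|F_i(\sigma)\|.$$

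**Proposition 3.** *Suppose that (S) fails, and let $\nu$ be the minimum of $\max_i\|u_i\|$ over the solutions of (1). Among the periodic schedules that have rate $\rho>0$ under perfect sensing,*

$$\inf\chi=\frac{(n-1)\rho}{2n\nu}.$$

*Proof.* Lemma 1 gives $2\sum_k\sigma_k\ge N\rho$, and (1) gives $\sum_k\sigma_k\le\nu n\chi$. This proves the lower bound.

The map $F(\sigma)\mapsto\sum_k\sigma_k$ is a well-defined linear functional on the range of $F$, and its extensions to $\mathbb R^{mn}$ are the solutions of (1). By the Hahn–Banach theorem, its norm with respect to $\sum_i\|F_i\|$ is $\nu$. Choose $\sigma$ attaining this norm, scaled so that $2\sum_k\sigma_k$ is slightly larger than $N\rho$. Theorem 1 provides the schedule. ∎

### C. When can the distortion be removed?

If all the sensors equal $X_r$, then $(I_n\otimes X_r^{-1})p^*$ is an equilibrium of (3) for every schedule. Hence the true scale and orientation cannot be recovered in general. The natural goal is the similar copy of $p^*$ that one agent perceives as correct.

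**Theorem 3.** *Let $r$ be a reference agent and $0<\delta<1/3$. The following statements are equivalent.*

1. *For every $\varepsilon>0$, there are a schedule and a time $t$ such that $p(t)$ is within $\varepsilon$ of an affine image of $p^*$ whenever $X\in\mathcal K_\delta$ and $\|p(0)-p^*\|\le1$.*
2. *The framework satisfies (A).*
3. *For every admissible $\mathcal K$ and all $\rho,\varepsilon>0$, some periodic schedule satisfies (7) on $\mathcal K$ with $\hat z=(I_N\otimes X_r^{-1})z^*$.*

*Proof.* For 2⇒3, apply Theorem 1 with all $\sigma_k$ equal and sufficiently large. The implication 3⇒1 is immediate.

To prove 1⇒2, let $\xi^l\in\mathbb R^n$ collect the $l$-th coordinates of $p^*$. Let $\Pi_*$ be the orthogonal projector with kernel $\operatorname{span}\{\mathbf 1_n,\xi^1,\dots,\xi^m\}$. Fix $\varepsilon$, and the corresponding schedule and time $t$.

Choose $l'\ne l$ and $x\in\mathbb C^n$ with $|x_i-1|\le\delta$. Let $a_i=|x_i|$, and let $R_i$ rotate the coordinate plane $(l,l')$ by $\arg x_i$. Then $X\in\mathcal K_\delta$. For $p(0)=p^*$, these two coordinates of $p$ form a complex vector $y$ that satisfies

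$$\dot y=-\operatorname{diag}(x)Ly+L\xi,\qquad y(0)=\xi:=\xi^l+\mathrm i\,\xi^{l'}.$$

The function $x\mapsto\Pi_*y(t)$ is holomorphic, and it is bounded by $\varepsilon$ on this polydisc. At $x=\mathbf 1_n$ we have $\partial y/\partial x_i=y^{il}+\mathrm i\,y^{il'}$, where the real vectors $y^{il}$ solve

$$\dot y^{il}=-Ly^{il}-e_i(L\xi^l)_i,\qquad y^{il}(0)=0.$$

Cauchy's estimate gives $\|\Pi_*y^{il}(t)\|\le\varepsilon/\delta$ for all $i$ and $l$.

Now let $\psi$ and $u_i=(u_i^1,\dots,u_i^m)$ satisfy (2), with $\|\psi\|=1$. For any weights, (2) implies $(L\psi)_i=\sum_lu_i^l(L\xi^l)_i$. Hence

$$\zeta:=\psi+\sum_{i,l}u_i^ly^{il}$$

solves $\dot\zeta=-L\zeta$ with $\zeta(0)=\psi$. Thus $\xi^1+\zeta$ is the first coordinate of a solution under perfect sensing that starts at distance one from $p^*$. By 1, $\|\Pi_*\zeta(t)\|\le\varepsilon$, and so

$$\|\Pi_*\psi\|\le\varepsilon\Big(1+\delta^{-1}\sum_{i,l}|u_i^l|\Big).$$

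Since $\varepsilon$ is arbitrary, $\Pi_*\psi=0$, which is (A). ∎

### D. Removing both effects

**Theorem 4.** *Let $r$ be a reference agent. Conditions (S) and (A) both hold if and only if there are $\delta>0$ and a schedule such that*

$$p(t)\to(I_n\otimes X_r^{-1})p^*+\mathbf 1_n\otimes b\tag{9}$$

*for some $b=b(X,p(0))\in\mathbb R^m$, uniformly for $X\in\mathcal K_\delta$ and $p(0)$ in bounded sets. In that case, the schedule can be chosen with $|\omega_k(t)|\le1$. If (A) holds and $\mathcal G$ contains a complete subgraph on $m+2$ nodes, any admissible set can replace $\mathcal K_\delta$.*

*Proof.* Necessity follows from statements 1 of Theorems 2 and 3.

For sufficiency, take $\sigma$ and the uncertainty set from the proof of Theorem 2, and $\hat z=(I_N\otimes X_r^{-1})z^*$. Concatenate blocks of length $T$ as in the proof of Theorem 1, now with small accuracies $\eta_j\to0$. Block $j$ multiplies $\|z-\hat z\|$ by at most $e^{-\rho T}$ and adds $O(\eta_j)$. Within the block, the error is bounded by a constant times its initial value, plus $O(\eta_j)$. Hence $z(t)\to\hat z$ uniformly.

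Each block has mean $\sigma$, and $v(\sigma,X)=0$. Thus $c(t)-c(0)=O(\eta_j)$ during block $j$, and (9) follows. Finally, stretch each block in time until its weights are bounded by one. This only reparametrizes the trajectories. ∎

The limit (9) is exactly similar to $p^*$, and it is a translate of $p^*$ if agent $r$ alone is calibrated. By Corollary 1 and [14], the theorem applies to every generic planar shape on a 3-connected graph with at least $2n-2$ edges.

## VI. Examples

**A square with sinusoidal weights.** Take the complete graph on four agents and

$$U=\frac12\begin{bmatrix}1&1&1\\-1&1&-1\\-1&-1&1\\1&-1&-1\end{bmatrix},\quad M=\begin{bmatrix}-5&0&2\\0&5&0\\2&0&3\end{bmatrix},\quad J=4\sqrt2\begin{bmatrix}0&-1&0\\1&0&0\\0&0&0\end{bmatrix}.$$

Let the first two columns of $U$ be the coordinates of the square $p^*$, and choose

$$L(t)=Ue^{tJ}Me^{-tJ}U^T.$$

This matrix is symmetric with zero row sums, so it is a Laplacian. Its mean is $U\operatorname{diag}(0,0,3)U^T$. The mean weights are $3/4$ on the sides and $-3/4$ on the diagonals, which is an equilibrium stress.

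Under perfect sensing, let $e$ be one coordinate of $p-p^*$. Then $y=e^{-tJ}U^Te$ satisfies $\dot y=-(M+J)y$, and

$$\det(\lambda I+M+J)=(\lambda+3)(\lambda^2+7)-4(\lambda+5)=(\lambda+1)^3.$$

The periodic system is exponentially stable, and it remains so for all sufficiently small mismatches. By Lemma 1, its net drift is exactly zero for each of them. This simple schedule is not designed to remove the distortion.

**A grid with one braced cell.** Take a planar square grid of any size, and add both diagonals to one cell. A solution $\psi$ of (2) is affine along each row and each column, so it is bilinear. The braced cell lies in one neighborhood, which cancels the mixed term. Thus (A) holds, and the cell is a complete subgraph on four nodes. Theorem 4 applies to any compact range of positive scale factors and any bound on the misalignments below $\pi/2$.

**Trees.** A tree with non-zero edge vectors has no non-zero equilibrium stress, so its drift cannot be removed. It can still be reduced. For a path of $n$ collinear agents with unit spacing, $\nu=(n-1)/2$, and Proposition 3 gives $\inf\chi=\rho/n$. For constant weights of rate $\rho$, center $p^*$ at the origin to obtain

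$$\rho\,\frac{n(n^2-1)}{12}\le p^{*T}\overline Lp^*=\sum_ip_i^{*T}F_i\le\frac{n-1}2\,n\chi.$$

Hence $\chi\ge\rho(n+1)/6$. At equal rate, modulation lowers the optimal first-order drift by a factor of at least $n(n+1)/6$.

## VII. Conclusions

We have determined when symmetric time-varying weights can remove the two effects of small sensor mismatches on a displacement-consensus-based formation. The drift can be removed exactly when the framework has an equilibrium stress with non-zero sum. Given a reference agent, the distortion can be removed uniformly exactly when the framework is neighborhood affinely rigid. Thus a controller that needs only connectivity with perfect sensors needs rigidity conditions to withstand imperfect ones.

The schedules are designed offline, and they require synchronized clocks. We have not bounded the amplitude or the switching frequency needed for a given rate and accuracy, and the bounded schedule of Theorem 4 may converge slowly. Finding the least control effort for a given distortion remains open.
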